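# Exact sequence independent lifting for 0−1 knapsack problems with side constraints: a characterization of matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 0−1 knapsack sets with nonnegative integer weights and arbitrary side constraints, and ask which side constraints make the order of lifting irrelevant. Without side constraints, the order is irrelevant for every minimal cover that exceeds the capacity by one. We prove that side constraints that fix no variable preserve this property, for all weights and all choices of additional unconstrained variables, if and only if they define a matroid. Among independence systems, two other properties characterize matroids. The first is exact sequence independence when the knapsack row is replaced by an arbitrary convex function of the total weight. It gives closed form facets for all matroids, extending results known for disjoint cardinality constraints. The second is the existence, for covers of any excess, of a greatest extension of the superadditive function of Gu, Nemhauser and Savelsbergh. For covers of excess one, we also show that the worst-case loss on an intersection of $p\ge2$ matroids is a factor of exactly $p+1$, and that sequence independence characterizes M♮-convexity among nondecreasing integer weight functions.

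## 1 Introduction

In 1977, Wolsey [19] observed that a superadditive lifting function allows all the lifting coefficients of an inequality to be computed independently of each other. Gu et al. [7] and Atamtürk [2] developed this observation into a general technique. Zeng and Richard [20] carried it to knapsack sets with disjoint cardinality constraints, whose lifting functions are multidimensional.

When the weights are nonnegative, the functions of [20] are unexpectedly simple. Each cardinality constraint enters through a single number, the weight $a^*$ of one cover element, and different constraints do not interact. When the weights have both signs, this structure is lost. In this paper, we ask which property of the side constraints is responsible, and we determine all the side constraints that have it.

Let $E$ be a nonempty finite set and let $\mathcal F$ be a family of subsets of $E$, which represents the side constraints. We assume throughout that $\mathcal F$ *fixes no variable*, i.e. each element of $E$ belongs to some member of $\mathcal F$ and is missing from another. An *instance over $\mathcal F$* consists of a finite set $N\supseteq E$, a capacity $b\in\mathbb Z_+$ and weights $a_j\in\{0,\dots,b\}$ for $j\in N$. The variables in $N\setminus E$ are called *free*. A set $I\subseteq N$ is *admissible* if $I\cap E\in\mathcal F$. Writing $a(I)=\sum_{j\in I}a_j$ and identifying sets with their incidence vectors, we study

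$$S=\{I\subseteq N:\ I\text{ is admissible},\ a(I)\le b\}\tag{1}$$

and its convex hull $PS$. By a *cover* we mean an admissible set $C$ whose *excess* $\lambda=a(C)-b$ is positive and satisfies $\lambda\le a_i$ for all $i\in C$. It is a *unit cover* if $\lambda=1$. The variables outside $C$ are always lifted from 0.

Without side constraints, the results of Balas and Zemel [4] imply that all lifting orders give the same inequality for a unit cover. This can fail for each $\lambda\ge2$. Unit covers therefore isolate the sequence dependence caused by the side constraints. Our main result is the following.

**Theorem 1.** *Lifting is sequence independent for every unit cover of every instance over $\mathcal F$ if and only if $\mathcal F$ is the family of independent sets of a matroid.*

We derive sufficiency from a theorem on the sets $\{(x,s):s\ge\varphi(a^Tx)\}$ with $\varphi$ convex. Marchand and Wolsey [10] proved sequence independence for the knapsack set with one continuous variable, where $\varphi$ has two linear pieces. Ahmed and Atamtürk [1] studied nonlinear $\varphi$ using approximate lifting. The closest work is that of Shi et al. [18]. They proved that exact lifting is sequence independent for these sets and used multidimensional lifting to obtain facets under disjoint cardinality constraints. Li et al. [9] recently treated general integer variables with box constraints. Our argument applies to every matroid and does not require a formula for the lifting function.

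For pure 0−1 sets, Nemhauser and Vance [14] and Sherali and Lee [17] studied lifted covers under generalized upper bounds (GUBs). Zeng and Richard [21] gave a framework for building multidimensional superadditive approximations, and Prasad et al. [15] found conditions under which one-dimensional approximations give facets. We are not aware of an earlier result that identifies the side constraints for which sequence independence holds. Characterizations of a similar flavor are known for Vickrey auctions, where prices computed one agent at a time behave well under gross substitutes [3] and on matroids [8]. They do not apply here, since a knapsack set is generally not a matroid.

In Section 2, we define the lifting function and a local exchange property. In Section 3, we show that this property implies sequence independence and we compute the lifted facets. In Section 4, we show that it is also necessary and prove Theorem 1. In Section 5, we treat covers of arbitrary excess and characterize matroids through the formula of [20]. In Section 6, we consider intersections of matroids and nonlinear weights.

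## 2 Lifting under Side Constraints

In this section, we express sequence independence as an inequality and introduce the combinatorial property that governs it. We write $I+j$ for $I\cup\{j\}$, $I-i$ for $I\setminus\{i\}$ and $[k]$ for $\{1,\dots,k\}$. We number the variables so that $C=[m]$ and $a_1\ge\dots\ge a_m$.

### 2.1 The Exact Lifting Function

For $T\subseteq N\setminus C$ and $R\subseteq C$, we say that $R$ *accommodates* $T$ if $(C\setminus R)\cup T$ is admissible. The exact lifting function of a cover $C$ is

$$\Omega(T)=\min\{|R|-1:\ R\text{ accommodates }T,\ a(R)\ge a(T)+\lambda\},\tag{2}$$

where $\min\emptyset=+\infty$. It is nonnegative. We write $\Omega(j)$ for $\Omega(\{j\})$. The inequality

$$\sum_{i\in C}x_i+\sum_{j\in N\setminus C}\alpha_jx_j\le m-1\tag{3}$$

is valid for $PS$ if and only if $\alpha(T)\le\Omega(T)$ for all $T$.

**Definition 1.** *Lifting is sequence independent for $C$ if*

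$$\sum_{j\in T}\Omega(j)\le\Omega(T)\quad\text{for all }T\subseteq N\setminus C.\tag{4}$$

**Proposition 2.** *Assume that all $\Omega(j)$ are finite. Then (4) holds if and only if all lifting orders produce the same inequality.*

*Proof.* If $j$ is lifted after the set $L$, it receives the coefficient $\min_{T\subseteq L}\{\Omega(T+j)-\alpha(T)\}$. Under (4), this equals $\Omega(j)$ by induction. Conversely, any variable can be lifted first, so the common inequality has $\alpha_j=\Omega(j)$ for all $j$. Its validity is (4). □

When $\Omega(j)=+\infty$, condition (4) requires that $x_j$ vanish on $S$. This case does not occur if $\mathcal F$ is an independence system, i.e. is closed under taking subsets.

**Example 1.** *Let $\lambda\ge2$ and consider $(\lambda+1)(x_1+x_2)+2x_3+2x_4\le\lambda+2$ without side constraints. The cover $\{1,2\}$ has excess $\lambda$, and $\Omega(3)=\Omega(4)=\Omega(\{3,4\})=1$. Hence (4) fails.* □

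### 2.2 Exchange Sets

Let $\mathcal F$ be an independence system and let $B\in\mathcal F$. We define

$$D=\{j\in E\setminus B:\ B+j\notin\mathcal F\},\qquad \Gamma_j=\{i\in B:\ B+j-i\in\mathcal F\}\quad\text{for }j\in D.$$

**Definition 2.** *The set $B$ is an exchange set if, for every $I\in\mathcal F$, there is an injection $\pi:I\cap D\to B\setminus I$ with $\pi(j)\in\Gamma_j$ for all $j$.*

Taking $I=\{j\}$ shows that each $\Gamma_j$ is then nonempty. The next result is a form of the exchange lemma of Brualdi [5].

**Proposition 3.** *An independence system is a matroid if and only if all its members are exchange sets.*

*Proof.* Consider a matroid, let $T\subseteq I\cap D$ and let $\Gamma=\bigcup_{j\in T}\Gamma_j$. Each $\Gamma_j+j$ is a circuit, so $\Gamma$ spans the independent set $T\cup(\Gamma\cap I)$. Hence $|T|\le|\Gamma\setminus I|$, and Hall's theorem gives $\pi$.

Conversely, if $B$ is an exchange set and $|I|>|B|$, then $|I\cap D|\le|B\setminus I|<|I\setminus B|$. Some element of $I\setminus B$ can therefore be added to $B$. □

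The property is local, so it also applies to many systems that are not matroids. We say that two elements *conflict* if they appear in a common GUB.

**Corollary 4.** *Let $\mathcal F$ be defined by possibly overlapping constraints $|I\cap N_k|\le K_k$ with integers $K_k\ge1$, and let $B\in\mathcal F$.*

*(i) If the sets $N_k$ of the constraints that are tight at $B$ are pairwise disjoint or nested, then $B$ is an exchange set.*

*(ii) If all $K_k=1$, then $B$ is an exchange set if and only if each element of $E\setminus B$ conflicts with at most one element of $B$, and any two elements that conflict with the same element of $B$ conflict with each other.*

*Proof.* (i) The tight constraints define a matroid containing $\mathcal F$. The sets $B+j$ and $B+j-i$ satisfy all the other constraints, so $D$ and $\Gamma_j$ are the same for this matroid and for $\mathcal F$.

(ii) Necessity follows by taking $|I|=1$ and $|I|=2$ in Definition 2. For sufficiency, let $\pi(j)$ be the element of $B$ that conflicts with $j$. □

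## 3 Exact Lifting at an Exchange Set

In this section, $\mathcal F$ is an independence system, and $D$ and $\Gamma_j$ refer to $B=C\cap E$. We consider convex rows in Section 3.1 and return to unit covers in Section 3.2.

### 3.1 Convex Rows

Let $a\in\mathbb R_+^N$, let $C$ be any admissible set and let $\varphi:\mathbb R\to\mathbb R$ be convex. After translating $\varphi$ and $s$, we may assume that $\varphi(0)=0$ and that the set of interest is

$$Y=\{(x,s)\in\{0,1\}^N\times\mathbb R:\ x\text{ is admissible},\ s\ge\varphi(a^Tx-a(C))\}.$$

Let $c(t)=-\varphi(-t)$. As in [1, 18], we look for inequalities of the form

$$s+\sum_{i\in C}c(a_i)(1-x_i)\ \ge\ \sum_{j\in N\setminus C}\alpha_jx_j.\tag{5}$$

Define

$$V(T,R)=\sum_{i\in R}c(a_i)+\varphi\big(a(T)-a(R)\big),\qquad F(T)=\min\{V(T,R):R\text{ accommodates }T\}.$$

Then (5) is valid if and only if $\alpha(T)\le F(T)$ for all $T$. Sequence independence now means that (4) holds with $F$ in place of $\Omega$.

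We use convexity in the following form. If $t_1+t_2=y_1+y_2$, and $t_1,t_2$ are both at least $y_1$ or both at most $y_1$, then $t_1$ and $t_2$ lie between $y_1$ and $y_2$, and so

$$\varphi(t_1)+\varphi(t_2)\le\varphi(y_1)+\varphi(y_2).\tag{6}$$

Taking $y_1=0$ shows that $\varphi$ is superadditive on each half-line. In particular,

$$V(\emptyset,R)\ge0\quad\text{for all }R\subseteq C.\tag{7}$$

The next proposition splits a lifting problem in two. Its second case allows one element of $C$ to be charged to both parts.

**Proposition 5.** *Let $T$ be the disjoint union of $T_1$ and $T_2$, let $R=R_1\cup R_2$, and let $t_k=a(T_k)-a(R_k)$ for $k=1,2$. Then $V(T_1,R_1)+V(T_2,R_2)\le V(T,R)$ in each of the following cases:*

*(i) $R_1\cap R_2=\emptyset$ and $t_1t_2\ge0$;*

*(ii) $R_1\cap R_2=\{i\}$ and $t_1,t_2\ge-a_i$.*

*Proof.* Let $t=a(T)-a(R)$. In case (i), apply (6) with $(y_1,y_2)=(0,t)$. In case (ii), $t_1+t_2=t-a_i$, and (6) with $(y_1,y_2)=(-a_i,t)$ gives $\varphi(t_1)+\varphi(t_2)+c(a_i)\le\varphi(t)$. □

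**Theorem 6.** *If $C\cap E$ is an exchange set, then lifting is sequence independent for $Y$. Furthermore, (5) with $\alpha_j=F(j)$ is facet-defining for $conv(Y)$.*

*Proof.* Call $(T,R)$ *matched* if there is an injection $\pi:T\cap D\to R$ with $\pi(j)\in\Gamma_j$. If $R$ accommodates $T$, then $(T,R)$ is matched by Definition 2. For $|T|=1$, the converse holds because $\mathcal F$ is an independence system.

We prove by induction on $|T|$ that $V(T,R)\ge\sum_{j\in T}F(j)$ for all matched pairs. For $|T|\le1$, this follows from (7) and the preceding remark. For $|T|\ge2$, it suffices to find matched pairs $(T_1,R_1)$ and $(T_2,R_2)$, with $T_1=\{j\}$ and $T_2=T-j$, to which Proposition 5 applies. There are two cases.

(1) Some $j\in T\cap D$ satisfies $a_j\le a_i$, where $i=\pi(j)$. Let $R_1=\{i\}$, so that $-a_i\le t_1\le0$. If $a(T-j)\le a(R-i)$, choose $R_2=R-i$ and use (i). Otherwise choose $R_2=R$. Then $t_2>-a_i$ and (ii) applies.

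(2) Every $j\in T\cap D$ satisfies $a_j>a_{\pi(j)}$. Choose any $j\in T$ and let $i_1,\dots,i_k$ be the elements of $R\setminus\pi(T\cap D)$. For $q=0,\dots,k$, define

$$R_1^q=\pi(T_1\cap D)\cup\{i_1,\dots,i_q\},\qquad R_2^q=R\setminus R_1^q,$$

and let $t_1^q,t_2^q$ be the corresponding values of $t_1,t_2$. All these pairs are matched, and we have $t_1^0\ge0$ and $t_2^k\ge0$.

Let $q$ be the largest index with $t_1^q\ge0$. If $t_2^q\ge0$, then (i) applies at $q$. Otherwise $q<k$ and $t_1^{q+1}<0$. If $t_2^{q+1}\le0$, then (i) applies at $q+1$. In the remaining case, the sets $R_1^{q+1}$ and $R_2^q$ share only $i=i_{q+1}$, and

$$t_1^{q+1}=t_1^q-a_i\ge-a_i,\qquad t_2^q=t_2^{q+1}-a_i>-a_i.$$

Hence (ii) applies to these two sets. This completes the induction.

Finally, let $R_j$ attain $F(j)$. The sets $C$, $C-i$ for $i\in C$, and $(C\setminus R_j)+j$ for $j\notin C$, each with its smallest feasible $s$, give $|N|+1$ affinely independent points at which (5) is tight. □

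We next show that each coefficient is the minimum of $O(m^2)$ explicit numbers. For $j\notin D$, this is the greedy solution given in [1].

**Proposition 7.** *If $C\cap E$ is an exchange set, then*

$$F(j)=\begin{cases}\displaystyle\min_{0\le k\le m}V(\{j\},[k])&\text{if }j\notin D,\\[2mm]\displaystyle\min_{l\in\Gamma_j}\ \min_{0\le k\le m}V(\{j\},[k]\cup\{l\})&\text{if }j\in D.\end{cases}$$

*Proof.* The sets that accommodate $\{j\}$ are the supersets in $C$ of a set $P$, where $P=\emptyset$ if $j\notin D$ and $P=\{l\}$ for some $l\in\Gamma_j$ otherwise. Fix $P$. Among the minimizers $R\supseteq P$ of $V(\{j\},R)$, choose one with the smallest sum of indices. Let $t=a_j-a(R)$ and let $i\in R\setminus P$.

If $t\le-a_i$, deleting $i$ changes $V$ by $\varphi(-a_i)+\varphi(t+a_i)-\varphi(t)\le0$, a contradiction. Hence $t>-a_i$. If some $i'<i$ is not in $R$, replacing $i$ by $i'$ changes $V$ by

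$$\varphi(-a_i)+\varphi(t+a_i-a_{i'})-\varphi(-a_{i'})-\varphi(t).$$

This is nonpositive by (6) with $y_1=-a_{i'}$, again a contradiction. Therefore $R=[k]\cup P$ for some $k$. □

### 3.2 Unit Covers

**Proposition 8.** *Let $C$ be a unit cover and let $\varphi(t)=\max\{t,-1\}$. Then $F(T)=\Omega(T)$ whenever $a(T)\le b$.*

*Proof.* Here $c(a_i)=1$ for $i\in C$. A set $R$ that is feasible in (2) has $V(T,R)=|R|-1$, so $F(T)\le\Omega(T)$.

Conversely, let $R$ accommodate $T$ and let $t=a(T)-a(R)$. If $t\le-1$, then $R$ is feasible in (2). Otherwise add elements of $C$ to $R$ until it becomes feasible. This is possible since $a(C)\ge a(T)+1$, and at most $t+1$ elements are needed. In both cases, $\Omega(T)\le V(T,R)$. □

For $j\in D$, let $l_j=\min\Gamma_j$, which is a heaviest element of $\Gamma_j$.

**Theorem 9.** *Let $C$ be a unit cover such that $C\cap E$ is an exchange set. Then lifting is sequence independent, and (3) with $\alpha_j=\Omega(j)$ is facet-defining for $PS$. To compute $\Omega(j)$, start from $R=\{l_j\}$ if $j\in D$ and from $R=\emptyset$ otherwise, and add the elements $1,2,\dots$ until $a(R)>a_j$. Then $\Omega(j)=|R|-1$.*

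*Proof.* Condition (4) is trivial when $a(T)>b$, and otherwise follows from Theorem 6 and Proposition 8. The sets $C-i$, together with one optimal solution of the lifting problem for each $j\notin C$, give $|N|$ affinely independent tight points. The rule is correct because each set it generates is a heaviest accommodating set of its size. □

Example 6 of [20] uses a unit cover, so Theorem 9 explains why superadditive lifting produces a facet there. The next example has side constraints of a different kind.

**Example 2.** *Consider*

$$9x_1+5x_2+3x_3+2x_4+5x_5+12x_6+6x_7\le18.$$

*The variable $x_1$ is free. The variables $x_2,\dots,x_7$ represent the edges $v_1v_2$, $v_2v_3$, $v_3v_4$, $v_1v_3$, $v_2v_4$, $v_1v_4$ of $K_4$, and the chosen edges must form a forest. The set $C=\{1,2,3,4\}$ is a unit cover with $\Gamma_5=\{2,3\}$, $\Gamma_6=\{3,4\}$ and $\Gamma_7=\{2,3,4\}$. Theorem 9 gives the facet*

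$$x_1+x_2+x_3+x_4+x_5+2x_6+x_7\le3.$$

*Lifting with the knapsack row alone gives $x_5,x_6,x_7$ the coefficients $0,1,0$.* □

## 4 Necessity of the Exchange Property

In this section, we prove the converse of Theorems 6 and 9. We consider independence systems in Section 4.1 and all other families in Section 4.2. We write $n=|E|$.

### 4.1 Independence Systems

The converse holds separately for each set $B$ and for each function $\varphi$ that is not affine on the negative half-line.

**Theorem 10.** *Let $\mathcal F$ be an independence system and let $B\in\mathcal F$. Let $\varphi$ be a convex function with $\varphi(0)=0$ that is not affine on $(-\infty,0]$. The following are equivalent.*

*(i) $B$ is an exchange set.*

*(ii) Lifting is sequence independent for $Y$ for all $N\supseteq E$, all $a\ge0$ and all $C$ with $C\cap E=B$.*

*(iii) Lifting is sequence independent for every unit cover $C$ with $C\cap E=B$ in every instance over $\mathcal F$.*

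*Proof.* By Theorems 6 and 9, (i) implies (ii) and (iii). Assume that (i) fails. By Hall's theorem, there are $I\in\mathcal F$ and $T\subseteq I\cap D$ such that

$$d:=|T|-|R\cap\Gamma|\ge1,\qquad\text{where }R=B\setminus I\text{ and }\Gamma=\bigcup_{j\in T}\Gamma_j.$$

Choose an integer $M>n$ such that $\varphi$ is not affine on $[-M,0]$. The increments $\varphi(k+1)-\varphi(k)$ are nondecreasing in $k$. The increment at $k=-1$ is $c(1)$, and the one at $k=-M$ is strictly smaller. Since $d<M$, we obtain

$$\varphi(d-M)-\varphi(-M)<d\,c(1).\tag{8}$$

Introduce two free variables $w,w'$ and a set $U$ of $|R\setminus\Gamma|$ further free variables. Give weight $M$ to the free variables and to $B\setminus\Gamma$, and call these elements heavy. Give weight 1 to all other elements, and call them light. Let $C=B+w+w'$.

We first show that $F(j)\ge c(1)$ for $j\in T$. Let $R'$ accommodate $\{j\}$. If $R'$ contains a light element $i$, then $V(\{j\},R')=c(1)+V(\emptyset,R'-i)\ge c(1)$ by (7). Otherwise $R'$ misses $\Gamma_j$, so it consists of $k\ge2$ heavy elements. Superadditivity and midpoint convexity give

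$$\varphi(1-kM)\ge\varphi(1-2M)+(k-2)\varphi(-M)\ge k\varphi(-M)-\varphi(-1),$$

and again $V(\{j\},R')\ge c(1)$.

We next show that $F(u)\ge c(M)$ for $u\in U$. If $R'$ contains a heavy element, then $V(\{u\},R')\ge c(M)$ by (7). Otherwise $R'$ consists of $k<M$ light elements, and the monotonicity of the increments gives

$$V(\{u\},R')=k\,c(1)+\varphi(M-k)\ge M\,c(1)\ge c(M).$$

Finally, $R+w$ accommodates $T\cup U$ because $(B\setminus R)\cup T\subseteq I$. Also, $a(T\cup U)-a(R+w)=d-M$. By (8),

$$\begin{aligned}F(T\cup U)&\le|R\cap\Gamma|\,c(1)+|U|\,c(M)+\varphi(d-M)-\varphi(-M)\\&<|T|\,c(1)+|U|\,c(M)\ \le\sum_{j\in T\cup U}F(j).\end{aligned}$$

Hence (ii) fails. For (iii), carry out this construction with $\varphi(t)=\max\{t,-1\}$ and set $b=a(C)-1$. Then $C$ is a unit cover, all weights are at most $b$, and $a(T\cup U)\le b$. By Proposition 8, (4) fails. □

### 4.2 Arbitrary Side Constraints

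**Proposition 11.** *If $\mathcal F$ is not an independence system, then (4) fails for some unit cover of some instance over $\mathcal F$.*

*Proof.* There are two cases. In both, we set $b=a(C)-1$.

(1) $\emptyset\notin\mathcal F$. Let $B$ be an inclusion-minimal member of $\mathcal F$. Since no variable is fixed, some $I\in\mathcal F$ has $R:=B\setminus I\ne\emptyset$. Give weight $n+1$ to the elements of $B$ and weight 0 to the rest of $E$. Add a set $W$ of $n+1$ free variables of weight 1 and a free variable $u$ of weight $n$. Let $C=B\cup W$. Only subsets of $W$ accommodate $\{u\}$, so $\Omega(u)=n$. However, $\Omega((I\setminus B)+u)\le|R|-1<n$.

(2) $\emptyset\in\mathcal F$. Choose $I\in\mathcal F$ that has a subset outside $\mathcal F$, and let $J$ be a minimal such subset. Take $j\in J$ and let $B=J-j\in\mathcal F$. Give weight 1 to the elements of $E$, add free variables $w,w'$ of weight $n+1$, and let $C=B+w+w'$. A set that accommodates $\{j\}$ must meet $B$, and a single element of $B$ does not have weight $a_j+1$. Hence $\Omega(j)\ge1$. However, $R=\{w\}$ shows that $\Omega(I\setminus B)=0$.

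Since $\Omega$ is nonnegative, (4) fails in both cases. □

*Proof of Theorem 1.* Sufficiency follows from Proposition 3 and Theorem 9. Conversely, assume that (4) always holds. Then $\mathcal F$ is an independence system by Proposition 11, all its members are exchange sets by Theorem 10, and it is a matroid by Proposition 3. □

In [20], variables of negative weight are complemented. A non-redundant cardinality constraint that contains such a variable no longer defines an independence system. By Proposition 11, some sequence dependence is therefore unavoidable in that model, even when $\lambda=1$.

## 5 Superadditive Lifting for Covers of Arbitrary Excess

In this section, $\mathcal F$ is an independence system and $C$ is a cover of any excess. By Example 1, the knapsack row alone may force a choice among lifted inequalities. We fix this choice by using the function of Gu et al. [7], and ask whether the side constraints force a further one.

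### 5.1 Extensions of the One-Dimensional Function

Let $A_i=a([i])$ and $\rho=a_2-a_1+\lambda$. For $z\in[0,b]$, let $f(z)$ be the index $i$ with $A_i-\lambda<z\le A_{i+1}-\lambda$. For $i=1,\dots,m-1$, we call the open interval $(A_i-\lambda,\,A_{i+1}-a_1)$ the $i^{th}$ *ramp*. A nonempty ramp has length at most $\rho$. Define

$$\theta^*(z)=\begin{cases}i-(A_{i+1}-a_1-z)/\rho&\text{if }z\text{ is in the }i^{th}\text{ ramp},\\ f(z)&\text{otherwise.}\end{cases}$$

Then $0\le\theta^*\le f$. It is proven in [7] that $\theta^*$ is superadditive on $[0,b]$.

If $z$ is in the $i^{th}$ ramp, then $A_{i+1}-\lambda-z$ is in the first ramp, and substitution gives

$$\theta^*(z)+\theta^*(A_{i+1}-\lambda-z)=i.\tag{9}$$

Taking $y=0$ outside the ramps, we see that every $z\in[0,b]$ has a *partner* $y\ge0$ such that

$$z+y+\lambda\le A_{f(z)+1}\quad\text{and}\quad\theta^*(z)+\theta^*(y)=f(z).\tag{10}$$

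**Definition 3.** *A vector $\alpha\in\mathbb R^{N\setminus C}$ is an extension of $\theta^*$ if (3) is valid and remains valid when any finite number of new free variables, of real weights $y_k\in[0,b]$, are added with coefficients $\theta^*(y_k)$. An extension is greatest if it is coordinatewise at least as large as every other extension.*

Every multidimensional superadditive approximation that agrees with $\theta^*$ on free variables produces an extension.

### 5.2 Existence of a Greatest Extension

When $C\cap E$ is an exchange set, let $a_j^*=a_{l_j}$ for $j\in D$ and define

$$\omega_j=\begin{cases}\max\{\theta^*(a_j),\ 1+\theta^*(a_j-a_j^*)\}&\text{if }j\in D\text{ and }a_j\ge a_j^*,\\ \theta^*(a_j)&\text{otherwise.}\end{cases}\tag{11}$$

For disjoint cardinality constraints, these are the coefficients of [20]. The three cases in the following proof are modeled on the proof of Theorem 17 there.

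**Theorem 12.** *If $C\cap E$ is an exchange set, then $\omega$ is the greatest extension of $\theta^*$.*

*Proof.* We first prove validity. The argument does not use integrality of the weights, so it also covers new free variables. Let $(C\setminus R)\cup T$ be feasible and let $\pi$ be as in Definition 2. Let $T_1=\{j\in T:\omega_j>\theta^*(a_j)\}$. Set $z_j=a_j-a_j^*$ for $j\in T_1$ and $z_j=a_j$ for $j\in T\setminus T_1$, and let $z=\sum_{j\in T}z_j$. Since $a_{\pi(j)}\le a_j^*$, we have

$$a(R\setminus\pi(T_1))\ge\lambda+a(T)-\sum_{j\in T_1}a_j^*=\lambda+z.$$

Hence $z\le b$ and $f(z)\le|R|-|T_1|-1$. By superadditivity, $\omega(T)\le|T_1|+\theta^*(z)\le|R|-1$.

Now let $\alpha$ be any extension and let $j\notin C$. If $R$ accommodates $\{j\}$ and $a(R)\ge a_j+y+\lambda$ for some $y\ge0$, then adding one free variable of weight $y$ shows that

$$\alpha_j\le|R|-1-\theta^*(y).\tag{12}$$

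Write $l=l_j$ when $j\in D$. There are three cases.

(1) $j\notin D$ or $l\le f(a_j)+1$. Take $R=[f(a_j)+1]$ and let $y$ be a partner of $a_j$. By (10) and (12), $\alpha_j\le\theta^*(a_j)$.

(2) $l>f(a_j)+1$ and $a_j\ge a_l$. Let $z=a_j-a_l$, so that $f(z)+1<l$. Take $R=[f(z)+1]+l$ and let $y$ be a partner of $z$. Then $\alpha_j\le1+\theta^*(z)$.

(3) $l>f(a_j)+1$ and $a_j<a_l$. Take $R=[l]$ and $y=A_l-\lambda-a_j$. Since $l\ge2$, we have $y>0$ and $f(y)=l-1$. If $y$ is in no ramp, (12) gives $\alpha_j\le0$. Otherwise (9) and (12) give $\alpha_j\le\theta^*(a_j)$.

In all cases, $\alpha_j\le\omega_j$. □

**Theorem 13.** *An independence system $\mathcal F$ is a matroid if and only if $\theta^*$ has a greatest extension for every cover of every instance over $\mathcal F$.*

*Proof.* For a matroid, apply Proposition 3 and Theorem 12. Otherwise there are $B,I\in\mathcal F$ with $|I|>|B|$ and $I\setminus B\subseteq D$. In particular, $B\ne\emptyset$. Give weight 1 to the elements of $E$, add a free variable $w$ of weight $n+1$, and let $C=B+w$ and $b=a(C)-1$.

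Fix $j\in I\setminus B$. Every feasible set containing $j$ omits an element of $B$, and this element has the same weight as $j$. The validity argument of Theorem 12, with this element as $\pi(j)$ and with $T_1=T\cap\{j\}$, shows that the unit vector $e_j$ is an extension. A greatest extension would thus have $\alpha_j\ge1$ for all $j\in I\setminus B$. The feasible set $I$ would then violate (3), since $|I|>|B|=m-1$. □

## 6 Lifting Beyond a Single Matroid

In this section, we return to unit covers. We measure the failure of Theorem 9 for intersections of matroids in Section 6.1, and we extend the characterization to nonlinear weights in Section 6.2.

### 6.1 Intersections of Matroids

For an independence system $\mathcal F$, let $\kappa(\mathcal F)$ be the supremum of $\sum_{j\in T}\Omega(j)/\Omega(T)$ over all instances, all unit covers and all $T$ with $0<\Omega(T)<\infty$. Sets with $\Omega(T)=0$ can be ignored because $\Omega(j)\le\Omega(T)$ for $j\in T$. Thus $\kappa(\mathcal F)$ is the smallest divisor that always makes the coefficients $\Omega(j)$ simultaneously valid. It equals 1 for a matroid.

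**Theorem 14.** *(i) If the independence system $\mathcal F$ is not a matroid, then $\kappa(\mathcal F)\ge2$.*

*(ii) If $\mathcal F$ is an intersection of $p\ge2$ matroids, then $\kappa(\mathcal F)\le p+1$. Equality holds for a system defined by $p$ families of disjoint GUBs.*

*Proof.* (i) An independence system that violates the augmentation axiom does so for a pair with $|B\setminus I|=1$ and $|I\setminus B|=2$; see [16, Chapter 39]. In the instance of Theorem 13, both elements $j$ of $I\setminus B$ have $\Omega(j)\ge1$. The set $R=(B\setminus I)+w$ shows that $\Omega(I\setminus B)\le1$.

(ii) Let $R$ attain $\Omega(T)$. For $j\in T$, let $k_j$ be the largest $k$ such that the first $k$ elements of $R$ weigh at most $a_j$ in total. These are the heaviest elements of $R$, so $a_j\ge k_j\,a(R)/|R|$. Since $a(T)<a(R)$, we obtain $\sum_{j\in T}k_j\le|R|-1$.

Let $\pi_1,\dots,\pi_p$ be the injections into $R$ that Proposition 3 gives for the $p$ matroids. Let $R_j$ consist of the first $k_j+1$ elements of $R$ and of those $\pi_\nu(j)$ that are defined. This set accommodates $\{j\}$ and weighs more than $a_j$. Therefore

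$$\Omega(j)\le k_j+\big|\{\nu:\ \pi_\nu(j)\text{ is defined and differs from }\min R\}\big|.$$

Summing over $j\in T$ and using injectivity gives $\sum_{j\in T}\Omega(j)\le(p+1)(|R|-1)$.

For tightness, take elements $u_i,v_i$ for $i\in\mathbb Z_p$. For $\nu\in\mathbb Z_p$, the $\nu^{th}$ family consists of the GUBs $x_{u_i}+x_{v_{i+\nu}}\le1$. Give weight $p+1$ to each $u_i$ and weight 1 to each $v_i$. Add a free variable $w$ of weight $p^2-1$ and let $b=p(p+1)-1$. Then $C=\{u_i:i\in\mathbb Z_p\}$ is a unit cover. Each of the other $p+1$ variables has $\Omega(j)=p-1$. They form a feasible set $T$, so $\Omega(T)=p-1$. □

The worst-case factors for $p=1,2,3,4,\dots$ are therefore $1,3,4,5,\dots$

### 6.2 Nonlinear Weights

Let $h:2^E\to\mathbb Z\cup\{+\infty\}$ be nondecreasing, with $h(\emptyset)=0$ and $h$ finite on singletons. An *instance over $h$* has the feasible sets $I\subseteq N$ with

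$$H(I):=h(I\cap E)+a(I)\le b,$$

where $a\in\mathbb Z_+^N$, $b\in\mathbb Z$ and all singletons are feasible. A unit cover is a minimal infeasible set $C$ with $H(C)=b+1$. We let $\Omega(T)$ be the minimum of $|R|-1$ over all $R\subseteq C$ for which $(C\setminus R)\cup T$ is feasible. Independence systems correspond to functions with values in $\{0,+\infty\}$.

A set function $g$ is *M♮-convex* if, for all $I,J$ of finite value and all $j\in I\setminus J$, there is $Q\subseteq J\setminus I$ with $|Q|\le1$ and

$$g(I)+g(J)\ge g((I-j)\cup Q)+g((J\setminus Q)+j).$$

This is the convex counterpart of the gross substitutes property [6]. An example is $\sum_k\psi_k(|I\cap N_k|)$ with convex $\psi_k$ and disjoint $N_k$. It describes cardinality limits that may be exceeded at the cost of additional capacity. We use three results from discrete convex analysis.

**(M1)** ([13]) Let $g$ be M♮-convex on $N$ and let $r$ be the largest size of a set of finite value. Add $r$ dummy elements to $N$. The function equal to $g(Z\cap N)$ on sets $Z$ of size $r$, and to $+\infty$ elsewhere, is M♮-convex.

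**(M2)** ([12]) Let $g$ be M♮-convex, and assume that all sets of finite value have the same size. For any two such sets $I,J$ and any $P\subseteq I\setminus J$, there is $Q\subseteq J\setminus I$ with $|Q|=|P|$ and $g(I)+g(J)\ge g((I\setminus P)\cup Q)+g((J\setminus Q)\cup P)$.

**(M3)** ([11, Chapter 6]) If $h$ is not M♮-convex, there are $\mu\in\mathbb R^E$ and sets $B,I$ of finite value with the following property. The function $g(J)=h(J)+\mu(J)$ satisfies $g(I)<g(B)$, but $g(B)$ cannot be decreased by removing at most one element of $B\setminus I$ and adding at most one element of $I\setminus B$.

**Theorem 15.** *Lifting is sequence independent for every unit cover of every instance over $h$ if and only if $h$ is M♮-convex.*

*Proof.* Assume that $h$ is M♮-convex. Then so is $H$. We prove by induction on $|T|$ that $|R|-1\ge\sum_{j\in T}\Omega(j)$ whenever $X=(C\setminus R)\cup T$ is feasible. This is clear for $|T|\le1$. If $\Omega(j)=0$ for some $j\in T$, apply the inductive hypothesis to $X-j$.

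Otherwise $\Omega(j)\ge1$ for all $j\in T$. Choose distinct $j,j'\in T$ and let $k=\Omega(j)$. The inductive hypothesis for $X-j'$ gives $|R|-1\ge k+|T|-2$, that is, $|C|-|X|\ge k-1$. Pad $C$ and $X$ as in (M1), so that every dummy used for $C$ is also used for $X$. Apply (M2) to a set $P$ consisting of $j$ and $k-1$ of the dummies used only for $X$. We obtain $Q\subseteq R$ with $|Q|=k$ and

$$H((X-j)\cup Q)+H((C\setminus Q)+j)\le H(X)+H(C).$$

Since $|Q|-1<\Omega(j)$, the second term on the left is at least $b+1=H(C)$. Hence $(X-j)\cup Q$ is feasible. The inductive hypothesis for this set gives $|R|-k-1\ge\sum_{i\in T-j}\Omega(i)$, as required.

Assume now that $h$ is not M♮-convex, and take $\mu,B,I$ from (M3). Decrease $\mu$ on $B\cap I$ and increase it outside $B\cup I$ by a large constant. We still have $g(I)<g(B)$, and now no addition, deletion or swap of single elements decreases $g(B)$. The latter conditions on $\mu$ are bounds and difference constraints with integer right-hand sides. They define a polyhedron that is the convex hull of its integer points. We may therefore take $\mu$ integral while keeping $g(I)<g(B)$.

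Note that $n\ge2$. Add $n$ free variables with $\mu_j=0$, and let $a_j=M+\mu_j$ for a large integer $M$. Then $H(J)=g(J\cap E)+M|J|$. Complete $B$ and $I$ with free variables to sets $C$ and $X$ of size $n$, and let $b=H(C)-1$. For large $M$, all singletons are feasible and $C$ is a unit cover.

For $j\notin C$ and $i\in C$, we have $H(C+j-i)\ge H(C)$, so $\Omega(j)\ge1$. However, $X$ is feasible because $g(I)<g(B)$. Hence $\Omega(X\setminus C)\le|C\setminus X|-1=|X\setminus C|-1$, and (4) fails. □

## 7 Conclusion

We determined the side constraints under which unit covers can always be lifted exactly and in any order: they are the matroids. Among independence systems, the same class is singled out by exact lifting for convex rows and by the existence of a greatest extension of $\theta^*$. The formula of Zeng and Richard thus rests on matroid exchange, and its parameter $a^*$ is the largest weight of a cover element in a fundamental circuit. Since the exchange property is needed only at the cover, the resulting inequalities also apply to overlapping cardinality constraints whenever the tight ones are disjoint or nested.

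Our results concern nonnegative weights and variables lifted from 0, and the converse statements rely on free variables. We do not know a local counterpart of Theorem 13, that is, a description of the individual sets $B$ at which a greatest extension always exists. We also do not know which other one-dimensional superadditive functions have a greatest extension over every matroid.
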